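# Exact worst-case accuracy of projection techniques for repeatedly updating the truncated SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much accuracy is lost when a rank-$k$ truncated Singular Value Decomposition (SVD) is updated by projection many times and never recomputed. For the classical Zha–Simon update the loss is unbounded. Kalantzis et al. add one resolvent vector per new row to the projection subspace. We show that this keeps the squared Frobenius error of the computed right singular subspace within a factor $3/2$ of optimal, for every matrix, rank and number of updates, and that $3/2$ is best possible. With $q$ vectors per row, the exact worst-case factor is the reciprocal of the largest node of a Gauss–Radau rule. Matrix-vector products can replace the linear solves. With $O(\varepsilon^{-1/2}\log n)$ products per row, independently of $k$, the update deterministically maintains a $(1+\varepsilon)$-optimal approximation in the spectral norm. No singular value gap is assumed.

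## 1 Introduction

Suppose that $k$ approximate singular triplets of $B\in\mathbb C^{m\times n}$ are known, and that we want those of
$$A=\begin{pmatrix}B\\E\end{pmatrix},\qquad E\in\mathbb C^{s\times n}.$$
Projection methods extract them from a small subspace. The method of Zha and Simon [17] uses the old left vectors and the $s$ new coordinates. Kalantzis, Kollias, Ubaru, Nikolakopoulos, Horesh and Clarkson [12] also include the range of $(BB^H-\lambda I)^{-1}BE^H$, where the shift $\lambda$ lies above the spectrum.

The analysis in [12] concerns one update of an exact SVD. In applications, every update after the first starts from inexact data, so errors can build up. The experiments in [12] show this happening over twelve updates of the plain method, but not of the enriched one. This suggests a question: *after arbitrarily many enriched updates, how far from optimal can the result be?* The answer turns out to be an absolute constant, which we determine.

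### 1.1 Contributions.

1. We find an inequality between the exact and the computed singular values that every enriched update preserves (Proposition 3.2).
2. We determine the exact worst-case squared Frobenius ratio $\gamma_q$ of the computed right subspace when $q$ vectors are added per row (Propositions 4.1 and 5.1). Its first values are $3/2,\ 1.1835\ldots,\ 1.0971\ldots$
3. We show that the worst-case squared spectral ratio has order $(n-k)^{1/(2q+1)}$ for fixed $q$ and $k\ge2$. For large $n-k$, ratio $1+\varepsilon$ is reached at depth $q=\Theta(\varepsilon^{-1/2}\log(n-k))$ (Propositions 4.2 and 5.2).
4. We show that the two computed subspaces behave differently. For one Krylov vector per row, the worst-case squared Frobenius ratio of the left subspace has order $\sqrt k$. Carrying twice the required number of triplets restores the bound $\gamma_q$ (Propositions 4.4 and 5.3).

## 2 Background and notation

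The singular values of $A$ are $\hat\sigma_1\ge\dots\ge\hat\sigma_n$, padded with zeros if necessary, and $A_j$ is its rank-$j$ truncated SVD. We fix $1\le k<n$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Arithmetic is exact.

For $X\succeq0$, let $\mu_1(X)\ge\mu_2(X)\ge\cdots$ be its eigenvalues and $[X]_k$ a best rank-$k$ approximation. For $X\succeq Y\succeq0$, put
$$D_{X,Y}(x)=\#\{j:\ \mu_j(Y)\le x<\mu_j(X)\}.$$
This is the Lifshits–Krein spectral shift function. It satisfies
$$\int D_{X,Y}\,f'=\operatorname{tr}f(X)-\operatorname{tr}f(Y).$$

Let $J(x)=P_q^{(0,1)}(2x-1)$ be the Jacobi polynomial of degree $q$ orthogonal for the weight $x$ on $[0,1]$. Its zeros $\xi_1<\dots<\xi_q$ are the free nodes of the $(q+1)$-point Gauss–Radau rule on $[0,1]$ with fixed node $0$. Define
$$\gamma_q=1/\xi_q .$$
Thus $\gamma_1=3/2$ and $\gamma_2=2-\sqrt{2/3}$.

### 2.1 Related work.

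Projection updates are developed in [17, 16, 12], and more recently in [7, 8]. Errors of the plain incremental SVD are analyzed in [5, 9, 18, 14] in terms of discarded singular values or truncation tolerances. In particular, Zhang [18] proves a spectral bound that grows with the square root of the number of updates, and shows that this growth occurs. The plain method has no relative error guarantee [2, 11]. For example, with $k=1$, a row $(2,0)$ followed by any number of rows $(0,1)$ never changes the computed direction. For the enriched method, the closest results are the gap-dependent, one-step subspace bounds of [12]. We know of no earlier relative error bound for a sequence of such updates.

Frequent Directions [10] attains squared Frobenius ratio $\ell/(\ell-k)$ with a sketch of $\ell>k$ vectors and never revisits $B$. The method studied here does multiply by $B$. In return it carries only $k$ triplets, and it can reach spectral ratio $1+\varepsilon$. Randomized block Krylov iteration [13] gives the guarantees of Corollary 4.3 for one fixed matrix, with high probability, using $O(k\varepsilon^{-1/2}\log n)$ products. Compared with running it after each row, we remove both the factor $k$ and the randomness. The dynamic power method of [1] treats one eigenvector under decreasing updates.

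Lemma 3.1 adapts a known idea. Exactness of Krylov methods for low-rank updates of matrix functions is due to [4, 3], and the doubling of the degree for traces is due to Cortinovis, Kressner and Massei [6, Theorem 2]. We prove the variant we need.

## 3 The trace viewpoint

### 3.1 The algorithm.

**Algorithm 1** (enriched update of depth $q\ge1$).

*Input:* $B$, $E$, the current factors $U,\Sigma,V$, and a shift $\lambda\in(\|A\|^2,\infty]$.

1. With $G=BB^H$, set $\mathcal K=(I-G/\lambda)^{-q}\operatorname{range}[BE^H,GBE^H,\dots,G^{q-1}BE^H]$.
2. Let $Q$ be an orthonormal basis of $\operatorname{range}(U)+\mathcal K$, and set $Z=\operatorname{diag}(Q,I_s)$.
3. Compute a rank-$k$ truncated SVD $F\bar\Sigma\bar V^H$ of $Z^HA$.
4. Return $\bar U=ZF$, $\bar\Sigma=\operatorname{diag}(\bar\sigma_1,\dots,\bar\sigma_k)$ and $\bar V$.

For $q=1$ and finite $\lambda$, the new directions span the range of $(I-UU^H)(BB^H-\lambda I)^{-1}BE^H$. This is the enrichment of [12], without the optional compression of that block. For $\lambda=\infty$ no system is solved, and each new row costs $2q$ products with $B$ or $B^H$.

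A *run* starts from an exact rank-$k$ truncated SVD of a matrix of rank at least $k$. It then applies Algorithm 1 any finite number of times, with arbitrary batches and nondecreasing shifts. The rule $\lambda=1.01\hat\sigma_1^2$ of [12] is allowed, and so is $\lambda=\infty$. Below, $A$ is the final matrix and
$$\bar A=\bar U\bar\Sigma\bar V^H=\bar U\bar U^HA .$$
Proofs are collected in the Supplementary Material.

### 3.2 An inequality that survives every update.

Rather than follow angles between subspaces, we follow traces. The first observation is that the projected problem reproduces certain trace increments exactly, however inaccurate $U$ may be.

**Lemma 3.1.** *In one update, let $C=B^HB$ and $M_1=B^HQQ^HB$. If $f'(x)=P(x)(1-x/\lambda)^{-2q}$ for a polynomial $P$ of degree at most $2q$, then*
$$\operatorname{tr}f(C+E^HE)-\operatorname{tr}f(M_1+E^HE)=\operatorname{tr}f(C)-\operatorname{tr}f(M_1).$$

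An update does two further things: it improves large Ritz values and it discards small ones. A test function that changes sign between the two ranges moves in the same direction under both.

**Proposition 3.2.** *After any run, let $\tau=\min\{\bar\sigma_k^2,\hat\sigma_{k+1}^2\}$ and $D=D_{A^HA,\,\bar A^H\bar A}$. For every polynomial $w$ of degree at most $2q-1$ that is nonnegative on $[0,\infty)$,*
$$\int_0^\infty D(x)\,w(x)(x-\tau)\,dx\le0 .$$

Above $\tau$, the function $D$ records the errors in the computed singular values. Below $\tau$, it only counts the trailing singular values of $A$. The errors are therefore controlled by the final matrix alone. If $\hat\sigma_{k+1}=0$, the choice $w=1$ gives $\bar A=A$. From now on we assume $\hat\sigma_{k+1}>0$.

## 4 Bounding the error of a run

### 4.1 The right singular subspace.

The following is the main result.

**Proposition 4.1.** *Every run satisfies*
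$$\|A-A\bar V\bar V^H\|_F^2\le\gamma_q\,\|A-A_k\|_F^2 .$$
*Moreover, $\gamma_q\le1+3/(2q^2)$.*

Two products per row thus give ratio $3/2$. Ratio $1+\varepsilon$ needs $O(\varepsilon^{-1/2})$ products per row, with no dependence on $m$, $n$ or $k$.

### 4.2 The spectral norm and the singular values.

**Proposition 4.2.** *Let $\varrho=\min\{n-k,\ 2\|A-A_k\|_F^2/\hat\sigma_{k+1}^2\}$ and*
$$\eta=\gamma_q\min\Big\{\varrho^{1/(2q+1)},\ 1+\big((3\varrho)^{1/q}-1\big)^2\Big\}.$$
*Every run satisfies*
$$\|A-A\bar V\bar V^H\|^2\le\|A-\bar A\|^2\le\eta\,\hat\sigma_{k+1}^2$$
*and*
$$0\le\hat\sigma_i^2-\bar\sigma_i^2\le(\eta-1)\hat\sigma_{k+1}^2\qquad(i\le k).$$
*For $q=1$, one may instead take for $\eta$ the root larger than $1$ of $(\eta-1)^2(2\eta+1)=\varrho$.*

**Corollary 4.3.** *For $0<\varepsilon\le1$, a depth $q=O(\varepsilon^{-1/2}\log(3(n-k)))$ gives these bounds with $\eta=1+\varepsilon$ after every update.*

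The rows may be chosen with full knowledge of all earlier outputs.

### 4.3 The left singular subspace.

Let $\bar A_j$ be the sum of the $j$ leading computed triplets. It is the projection of $A$ onto the first $j$ columns of $\bar U$.

**Proposition 4.4.** *For every run and every $j\le k$,*
$$\|A-\bar A_j\|_F^2\le\|A-A_j\|_F^2+2(\gamma_q-1)\sqrt j\;\hat\sigma_{k+1}\|A-A_k\|_F .$$
*In particular, $\|A-\bar A_j\|_F^2\le\gamma_q\|A-A_j\|_F^2$ whenever $2j\le k$.*

## 5 Evaluation on worst-case sequences

All sequences in this section are real and add one row at a time. Each row feeds a few large directions together with many small ones, so that a Krylov space of depth $q$ cannot isolate the large ones.

**Proposition 5.1.** *For every $q\ge1$ and every rule for choosing admissible shifts,*
$$\sup\frac{\|A-A\bar V\bar V^H\|_F^2}{\|A-A_k\|_F^2}=\gamma_q,$$
*where the supremum is over all $k$, $n$ and runs.*

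In the worst case, then, $q$ shifted solves are worth exactly as much as $q$ Krylov steps.

**Proposition 5.2.** *Let $k\ge2$ and $\eta>1$, and fix any rule for choosing admissible shifts. Some run has $\|A-A\bar V\bar V^H\|^2=\eta\hat\sigma_{k+1}^2$ if either*

- *(a) $q=1$ and $(\eta-1)^2(2\eta+1)<n-k-1$, or*
- *(b) $n-k\ge2^{12}q^6\eta^3\,T_{q-1}(2\eta-1)^2$, where $T_{q-1}$ is the Chebyshev polynomial.*

Part (a) matches Proposition 4.2 up to replacing $n-k$ by $n-k-1$. Part (b) shows that the exponent $1/(2q+1)$ is optimal.

Part (b) also shows that the depth in Corollary 4.3 has optimal order once $n-k$ exceeds a constant times $\varepsilon^{-4}$. Take $\eta=1+2\varepsilon$ and use $T_{q-1}(2\eta-1)\le e^{2q\sqrt{\eta-1}}$. A guarantee of $1+\varepsilon$ then forces $n-k=O(\varepsilon^{-3}e^{6q\sqrt\varepsilon})$.

Finally, $A\bar V\bar V^H$ cannot be replaced by $\bar A$ in Proposition 4.1.

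**Proposition 5.3.** *For $q=1$, $\lambda=\infty$ and each $k$, the supremum of $\|A-\bar A\|_F^2/\|A-A_k\|_F^2$ over all $n$ and runs lies between $\sqrt k/40$ and $1+\sqrt k$.*

## 6 Conclusion

One extra vector per row reduces the worst-case squared Frobenius ratio of the updated right subspace from infinity to exactly $3/2$, and $q$ vectors reduce it to exactly $\gamma_q$. The results carry over to column additions by transposition. They do not cover mixed row and column additions, or compression of the enrichment block below its rank, which the experiments of [12] use for large batches. The lower bounds concern Algorithm 1, not all updating methods.

---

# Supplementary Material

## Asymptotic complexity

For $\lambda=\infty$, alternate multiplication of $E^H$ by $B$ and $B^H$ produces the generators of $\mathcal K$, and their images under $B^H$, in $2qs$ products. Since $U^HB=\Sigma V^H$ is stored, forming $Z^HA$ needs no further access to $B$. Orthogonalization and the small SVD bring the total to
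$$O\big(qs\,\mathtt{nnz}(B)+(m+s+n)(k+qs)^2\big)$$
operations, where $\mathtt{nnz}$ counts nonzero entries. A finite shift requires $qs$ shifted solves in addition. Large batches can be split without affecting any guarantee.

## Proofs

### Proof of Lemma 3.1

Put $W=C-M_1=B^H(I-QQ^H)B$. For $0\le t\le1$, let
$$X=C+tE^HE,\qquad Y=M_1+tE^HE=X-W .$$
The derivative of $\operatorname{tr}f(X)-\operatorname{tr}f(Y)$ in $t$ is $\operatorname{tr}E(f'(X)-f'(Y))E^H$. We show that it vanishes.

Let $\lambda=\infty$. Since $\mathcal K\subseteq\operatorname{range}(Q)$, we have $WC^iE^H=0$ for $i<q$. The columns of $X^jE^H$ lie in the span of those of $C^iE^H$, $i\le j$. Hence $WX^jE^H=0$ for $j<q$, and by induction $Y^jE^H=X^jE^H$ for $j\le q$. Taking inner products gives $EY^jE^H=EX^jE^H$ for $j\le2q$.

Let $\lambda<\infty$, and write $R_X=(\lambda I-X)^{-1}$, and similarly $R_Y$ and $R_C$. Now $WR_C^iE^H=0$ for $1\le i\le q$. The identity $R_X=R_C+tR_CE^HER_X$ shows inductively that the columns of $R_X^jE^H$ lie in the span of those of $R_C^iE^H$, $1\le i\le j$. Thus $(\lambda I-Y)R_X^jE^H=R_X^{j-1}E^H$ for $1\le j\le q$, and so $R_Y^jE^H=R_X^jE^H$ for $j\le q$. Taking inner products gives $ER_Y^jE^H=ER_X^jE^H$ for $j\le2q$. Finally, $f'$ is a polynomial of degree at most $2q$ in $1/(\lambda-x)$. ∎

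### Proof of Proposition 3.2

Define $r_{\lambda,\tau}(x)=w(x)(x-\tau)(1-x/\lambda)^{-2q}$. Suppose $d\ge0$ has compact support in $[0,\lambda)$, and let $\tau<\lambda$, $\tau'\ge\tau$ and $\lambda'\ge\lambda$. Then
$$\int d\,r_{\lambda,\tau}\le0\quad\Longrightarrow\quad\int d\,r_{\lambda',\tau'}\le0. \tag{1}$$
Indeed, $h(x)=\big((1-x/\lambda)/(1-x/\lambda')\big)^{2q}$ is positive and nonincreasing on $[0,\lambda)$, so
$$r_{\lambda',\tau'}\le r_{\lambda',\tau}=h\,r_{\lambda,\tau}\le h(\tau)\,r_{\lambda,\tau}.$$

We prove by induction that $\int D\,r_{\lambda,\tau}\le0$, where $\lambda$ is the latest shift. The proposition then follows from (1) with $\lambda'=\infty$. Initially the SVD is exact and $D$ is supported in $[0,\tau]$, so the claim holds with $\lambda$ equal to the first shift.

Suppose it holds for $C=B^HB$ and $M=B^HUU^HB$, with parameters $\lambda,\tau$. Let $\lambda',\tau'$ be the parameters after the next update. Put
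$$M_1=B^HQQ^HB,\qquad M_2=M_1+E^HE,\qquad C'=C+E^HE .$$
Then $M\preceq M_1\preceq C$ and $M_1\preceq M_2\preceq C'$, and $\bar A^H\bar A=[M_2]_k$. Consequently
$$\tau'=\min\{\mu_k(M_2),\mu_{k+1}(C')\}\ge\max\{\tau,\mu_{k+1}(M_2)\}.$$

Since $\mu_k(M)\ge\tau$,
$$\int D_{C,[M_1]_k}\,r_{\lambda,\tau}=\int D_{C,M}\,r_{\lambda,\tau}-\sum_{j\le k}\int_{\mu_j(M)}^{\mu_j(M_1)}r_{\lambda,\tau}\le0 .$$
By (1), also $\int D_{C,[M_1]_k}\,r_{\lambda',\tau'}\le0$.

Lemma 3.1 says that $\int D_{C',M_2}\,r_{\lambda',\tau'}=\int D_{C,M_1}\,r_{\lambda',\tau'}$. Therefore
$$\int D_{C',[M_2]_k}\,r_{\lambda',\tau'}=\int D_{C,[M_1]_k}\,r_{\lambda',\tau'}+\sum_{j>k}\int_{\mu_j(M_1)}^{\mu_j(M_2)}r_{\lambda',\tau'} .$$
The intervals in the last sum lie in $[0,\tau']$, where $r_{\lambda',\tau'}\le0$. This completes the induction. ∎

### The extremal polynomial

We use the following standard facts [15, Chapter IV]:
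$$x(1-x)J''+(2-3x)J'+q(q+2)J=0, \tag{2}$$
$$J(x)=\sum_{j=0}^q\binom qj\binom{q+1+j}{j}(x-1)^j,\qquad |J(0)|=q+1. \tag{3}$$
Write $\gamma=\gamma_q$, $c=\gamma-1$, $z_0=0$ and $z_i=\gamma\xi_i$, so that $z_q=1$. From now on,
$$r(x)=\frac{c\,(x/\gamma)\,J(x/\gamma)^2}{x-1}=(x-1)\,w(x),\qquad\Omega=\int_1^\gamma r .$$
Here $w$ is a positive multiple of $x\prod_{i=1}^{q-1}(x-z_i)^2$, so it is allowed in Proposition 3.2. The polynomial $r$ is nonpositive on $[0,1]$. It is increasing and convex on $[1,\infty)$, with $r(\gamma)=1$. Orthogonality of $J$ gives $\int_0^\gamma r=0$, that is, $\int_0^1|r|=\Omega$.

**Lemma S.1.** *The following hold.*

- *(a) $c\le3/(2(q+1)^2-3)$.*
- *(b) $c/e\le\Omega\le c^2w(1)$.*
- *(c) $\int_0^a|r|\le(2a-a^2)\,\Omega$ for $0\le a\le1$.*

*Proof.* Evaluating (2) at $\xi_q$ gives
$$2\sum_{i=1}^{q-1}\frac1{\xi_q-\xi_i}=\frac{J''(\xi_q)}{J'(\xi_q)}=\frac1{1-\xi_q}-\frac2{\xi_q}.$$
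Equivalently,
$$\sum_{i=0}^{q-1}\frac1{1-z_i}=\frac1{2c}. \tag{4}$$

(a) Evaluating (2) at $1$ and using the identity above gives
$$q(q+2)=\sum_{i=1}^q\frac1{1-\xi_i}\le\frac3{2(1-\xi_q)}-1 .$$
Hence $1-\xi_q\le3/(2(q+1)^2)$, which is (a).

(b) By (4), $0\le w'/w\le1/c$ on $[1,\infty)$. Also $w(\gamma)=1/c$. So for $0\le u\le1$,
$$e^{u-1}/c\le w(1+cu)\le e^uw(1).$$
Insert these bounds in $\Omega=c^2\int_0^1u\,w(1+cu)\,du$.

(c) For $q=1$ the left side is $(3a^2-2a^3)\Omega$, and the claim reduces to $2a(1-a)^2\ge0$. Let $q\ge2$, so that $c\le1/5$ by (a). Put $a_0=1-1/\sqrt3$.

*The case $a\ge a_0$.* For $0\le u\le2c$, (4) gives
$$\sqrt{\frac{w(1-u)}{w(1)}}\ge\prod_{i=0}^{q-1}\Big(1-\frac u{1-z_i}\Big)\ge1-\frac u{2c}.$$
With $h=1-a$, it follows that
$$\int_a^1|r|\ge w(1)\int_0^hu\Big(1-\frac u{2c}\Big)_+^2du .$$
The last integral divided by $h^2$ is nonincreasing in $h$. At $h=1/\sqrt3\ge2c$ this quotient equals $c^2$. By (b), $\int_a^1|r|\ge h^2\Omega$, which is the claim.

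*The case $a\le a_0$.* We first show that $R(x)=\sqrt x\,J(x)$ satisfies
$$R(x)^2\le\frac9{8e}\qquad(0\le x\le1/2). \tag{5}$$
Evaluating (2) at $0$ gives $\sum_i1/\xi_i=q(q+2)/2$. On $[0,\xi_1]$, therefore,
$$R(x)^2\le(q+1)^2x\,e^{-q(q+2)x}\le\frac{(q+1)^2}{e\,q(q+2)}\le\frac9{8e}.$$

To continue past $\xi_1$ we use Sonin's argument [15, §7.31]. With $N=q(q+2)+3/4$, equation (2) becomes
$$\big(x(1-x)R'\big)'+\Big(N-\frac1{4x}\Big)R=0 .$$
Choose the sign of $R$ so that it is positive on $(0,\xi_1)$, and let $x_*$ maximize it there. The function $x(1-x)R'$ tends to $0$ at $0$ and increases strictly on $(0,\min\{\xi_1,1/(4N)\}]$. Hence $x_*>1/(4N)$.

If $x_*<1/2$, the function $\omega(x)=(1-x)(Nx-1/4)$ is positive and increasing on $[x_*,1/2]$. On that interval,
$$S=R^2+\frac{(x(1-x)R')^2}{\omega}\quad\text{satisfies}\quad S'=-\frac{\omega'\,(x(1-x)R')^2}{\omega^2}\le0 .$$
So $R^2\le S\le R(x_*)^2$ there, which proves (5).

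Since $a_0<1/2$, (5) and (b) give
$$\int_0^a|r|\le-\tfrac98\,\Omega\log(1-a).$$
The function $2a-a^2+\frac98\log(1-a)$ is concave and vanishes at $0$. At $a_0$ it equals $\frac23-\frac9{16}\log3>0$. It is thus nonnegative on $[0,a_0]$. ∎

In the next three proofs we scale $A$ so that $\tau=1$, and write $C=A^HA$ and $M=\bar V\bar\Sigma^2\bar V^H$. Since $\bar\sigma_k^2\ge1$,
$$D(x)=\#\{j>k:\hat\sigma_j^2>x\}\qquad(0\le x<1). \tag{6}$$
Proposition 3.2 becomes
$$\int_1^\infty D\,r\le\int_0^1D\,|r|. \tag{7}$$

### Proof of Proposition 4.1

The bound on $\gamma_q$ follows from Lemma S.1(a). For the main inequality, restrict to the range of $C$, which contains that of $M$. We may thus assume $C\succ0$.

Let $y_1,\dots,y_l$ be orthonormal eigenvectors of the compression of $C$ to $\operatorname{range}(\bar V)^\perp$, with eigenvalues $\nu_1,\dots,\nu_l$. Then $\|A-A\bar V\bar V^H\|_F^2=\sum_j\nu_j$.

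*Step 1: splitting $D$.* Put
$$C_j=C-\sum_{i\le j}Cy_iy_i^HC/\nu_i .$$
In an orthonormal basis beginning with $y_1,\dots,y_l$, the matrix $C_j$ comes from $C_{j-1}$ by one step of Cholesky elimination with pivot $\nu_j$. So $C_j\succeq0$, the rank drops by one, and the product of the nonzero eigenvalues is divided by $\nu_j$.

By rank-one interlacing, $d_j=D_{C_{j-1},C_j}$ takes values in $\{0,1\}$. It equals $1$ near $0$ and has compact support. The relation between the eigenvalue products reads
$$\log\nu_j=\int_0^1(d_j-1)\frac{dx}x+\int_1^\infty d_j\frac{dx}x. \tag{8}$$
For every vector $v$,
$$v^HC_lv=\min_{\bar V^Hy=0}(v+y)^HC(v+y)\ge v^HMv .$$
Therefore $\sum_jd_j=D_{C,C_l}\le D$.

*Step 2: bounding one pivot.* Let $\beta:[0,\infty)\to[1,\infty)$ be the inverse of $r$ on $[1,\infty)$. Young's inequality gives
$$ab\le\int_0^a\beta+\int_1^br\qquad(a\ge0,\ b\ge1), \tag{9}$$
with equality at $(a,b)=(1,\gamma)$.

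Write the two integrals in (8) as $\log a$ and $\log b$. Then $0<a\le1\le b$ and $\nu_j=ab$. Since $\int_0^1(d_j-\mathbf 1_{[0,a]})\,dx/x=0$ and $x\beta(x)$ is increasing,
$$\int_0^1(d_j-\mathbf 1_{[0,a]})\,\beta=\int_0^1(d_j-\mathbf 1_{[0,a]})\,\frac{x\beta(x)-a\beta(a)}x\,dx\ge0 .$$
The same argument with $xr(x)$ gives $\int_1^br\le\int_1^\infty d_jr$. By (9),
$$\nu_j\le\int_0^1d_j\beta+\int_1^\infty d_jr .$$

*Step 3: summation.* Summing over $j$ and using (7) and (6),
$$\sum_j\nu_j\le\int_0^1D\,(\beta+|r|)=\sum_{j>k}\int_0^{\min\{\hat\sigma_j^2,1\}}(\beta+|r|). \tag{10}$$

On $[0,1]$, the function $g=\gamma-\beta$ is convex and vanishes at $1$, so $g(x)/(1-x)$ is nonincreasing. The equality case of (9) gives $\int_0^1g=\Omega$. Hence $g(x)-2\Omega(1-x)$ has integral zero and is first nonnegative, then nonpositive. Together with Lemma S.1(c), this gives
$$\int_0^ag\ge(2a-a^2)\,\Omega\ge\int_0^a|r|\qquad(0\le a\le1).$$
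In other words, $\int_0^a(\beta+|r|)\le\gamma a$. The right side of (10) is therefore at most $\gamma\sum_{j>k}\hat\sigma_j^2$. ∎

### Proof of Proposition 4.2

The first inequality holds because $A(I-\bar V\bar V^H)=(A-\bar A)(I-\bar V\bar V^H)$. Also $\bar\sigma_i\le\hat\sigma_i$, because $M\preceq C$.

Let $\Phi(x)=\int_1^xr$ for $x\ge1$ and $\Phi(x)=0$ otherwise. This function is convex. Put $\kappa=\hat\sigma_{k+1}^2\ge1$. By (6), (7) and Lemma S.1(c),
$$\operatorname{tr}\Phi(C)-\operatorname{tr}\Phi(M)\le\Omega\min\{n-k,\ 2\|A-A_k\|_F^2\}\le\kappa\varrho\,\Omega. \tag{11}$$

Deleting the off-diagonal blocks of a Hermitian matrix cannot increase the trace of a convex function of it. Apply this to $AA^H$, split along $\operatorname{range}(\bar U)$ and its complement. With (11), we get
$$\Phi(\|A-\bar A\|^2)\le\kappa\varrho\,\Omega .$$
Since $\bar\sigma_i^2\ge1$, convexity and (11) also give
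$$\Phi(1+\hat\sigma_i^2-\bar\sigma_i^2)\le\Phi(\hat\sigma_i^2)-\Phi(\bar\sigma_i^2)\le\kappa\varrho\,\Omega .$$
Again by convexity, $\Phi(\kappa x)\ge\kappa\Phi(x)$ and $\Phi(1+\kappa x)\ge\kappa\Phi(1+x)$ for $x\ge0$. So both assertions hold with the number $\eta_0$ defined by $\Phi(\eta_0)=\varrho\Omega$. For $q=1$, this equation is $(\eta_0-1)^2(2\eta_0+1)=\varrho$.

It remains to bound $\eta_0$. As $\varrho\ge1$, we can write $\eta_0=t\gamma$ with $t\ge1$. All zeros of $r$ lie in $[0,1]$, so $r(tx)/r(x)$ is nonincreasing for $x>1$. Thus
$$\varrho\,\Omega\ge t\int_1^\gamma r(tx)\,dx\ge t\,r(t\gamma)\,\Omega .$$
Now $r(t\gamma)=tJ(t)^2(1-\xi_q)/(t-\xi_q)$, and each factor $(t-\xi_i)/(1-\xi_i)$ of $J(t)$ is at least $t$. Hence
$$\varrho\ge t^{q+1}J(t)\ge t^{2q+1}.$$

By (3), $J(t)$ dominates term by term the Legendre polynomial $P_q(2t-1)=\sum_j\binom qj\binom{q+j}j(t-1)^j$. Laplace's formula, restricted to $\varphi\le\pi/3$, then gives
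$$\varrho\ge J(t)\ge\frac1\pi\int_0^\pi\Big(2t-1+2\sqrt{t(t-1)}\cos\varphi\Big)^qd\varphi\ge\frac13\big(1+\sqrt{t-1}\big)^q .$$
The two bounds on $t$ show that $\eta_0\le\eta$. ∎

### Proof of Proposition 4.4

For $h\ge0$ we have $\Phi(1+h)\ge w(1)h^2/2$. By (11) and Lemma S.1(b),
$$\sum_{i\le k}(\hat\sigma_i^2-\bar\sigma_i^2)^2\le\frac{4\Omega}{w(1)}\|A-A_k\|_F^2\le4c^2\hat\sigma_{k+1}^2\|A-A_k\|_F^2 .$$
Since $\|A-\bar A_j\|_F^2-\|A-A_j\|_F^2=\sum_{i\le j}(\hat\sigma_i^2-\bar\sigma_i^2)$, the Cauchy–Schwarz inequality gives the first claim. If $2j\le k$, the second follows from
$$\|A-A_j\|_F^2\ge j\hat\sigma_{k+1}^2+\|A-A_k\|_F^2\ge2\sqrt j\,\hat\sigma_{k+1}\|A-A_k\|_F .\qquad∎$$

### Rows that the algorithm ignores

Call a set $\mathcal I$ of $l$ column indices *hidden at levels* $v\in\mathbb R^l_{\ge0}$ if two conditions hold:

- $A^HA=C_0\oplus\operatorname{diag}(v)$, with the second block on $\mathcal I$;
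- $M=\bar V\bar\Sigma^2\bar V^H$ vanishes on $\mathbb C^{\mathcal I}$.

For $u\in\mathbb R^l_{\ge0}$, call the segment from $v$ to $v+u$ *$\theta$-safe* if, at each of its points $z$,
$$\sum_iu_iz_i(z_i-\theta)\,|p(z_i)|^2<0 \tag{12}$$
for every nonzero complex polynomial $p$ of degree less than $q$.

**Lemma S.2.** *For a $\theta$-safe segment there are a number $\Lambda$ and a finite list of real rows supported on $\mathcal I$, depending only on $v,u,\theta,q$, with the following property. Suppose $\mathcal I$ is hidden at levels $v$ and $\bar\sigma_k^2\ge\theta$. Adding the rows one at a time, with shifts at least $\Lambda$, leaves $M$ and $C_0$ unchanged and moves the levels to $v+u$.*

*Proof.* By compactness, the segment is $\theta'$-safe for some $0<\theta'<\theta$. Use the rows $\sqrt\delta\,e^T$ with $e_i=\pm\sqrt{u_i}$ and $\delta=2^{-l}/N$, and cycle $N$ times through all $2^l$ sign patterns. Each cycle adds $\operatorname{diag}(u)/N$ to the $\mathcal I$-block $X$ of the Gram matrix. So $X$ ends at $\operatorname{diag}(v+u)$, and it always lies within $\|u\|_1/N$ of $\operatorname{diag}(z)$ for some $z$ on the segment.

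In one update, $\mathcal K$ consists of the vectors $By$ with $y=(I-X/\lambda)^{-q}p(X)e$ and $\deg p<q$. As $N,\Lambda\to\infty$, the Hermitian form $p\mapsto y^HX(X-\theta'I)y$ approaches the form (12) for $\theta'$, uniformly over the updates. For large $N$ and $\Lambda$ it is therefore negative definite. This means that $\|B^HP_{\mathcal K}B\|\le\theta'$, where $P_{\mathcal K}$ is the orthogonal projector onto $\mathcal K$.

Since $U^HBy=\Sigma V^Hy=0$, we have $\mathcal K\perp\operatorname{range}(U)$, and
$$A^HZZ^HA=M+\big(B^HP_{\mathcal K}B+\delta ee^T\big).$$
The bracket is supported on $\mathcal I$. For large $N$, its norm is at most $\theta'+\delta\|u\|_1<\theta$. Truncation to rank $k$ returns $M$, and induction over the rows completes the proof. ∎

In the next two proofs the initial matrix is $\operatorname{diag}(K,\theta I_{k-1},v)^{1/2}$, where all entries of $v$ are below $\theta$. We then follow finitely many $\theta$-safe segments. We take $K$ larger than $\theta$, all levels, and all the numbers $\Lambda$. Every admissible shift exceeds $K$, so Lemma S.2 applies under any shift rule, and $\bar V$ spans the first $k$ coordinates throughout.

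### Proof of Proposition 5.1

Only the lower bound remains. For $j\ge q$, let
$$\alpha_j=\max_{0\le t\le1}\ \max_{p\ne0,\ \deg p<q}\ \frac{\sum_{i=1}^j(i+t)^2|p(i+t)|^2}{\sum_{i=1}^j(i+t)|p(i+t)|^2}.$$
After rescaling the variable by $j$, both forms are Riemann sums that converge uniformly in $t$. Hence
$$\frac{\alpha_j}j\to\max_p\frac{\int_0^1x^2|p|^2}{\int_0^1x|p|^2}=\xi_q .$$
The equality holds because the $q$-point Gauss rule for the weight $x$ evaluates both integrals exactly.

Fix $\varepsilon>0$. Choose an integer $L\ge q$ so large that $\theta=(\xi_q+\varepsilon)L$ exceeds $q$ and $\alpha_q,\dots,\alpha_L$. Use $k+L$ hidden coordinates with levels
$$v_i(t)=\min\{L+1,\ \max\{1,\ t-i+1\}\},\qquad q\le t\le k+L .$$
The initial levels are at most $q$. For $t\in[j,j+1]$ with $j$ an integer, the moving coordinates have unit speed and levels $(t-j)+1,\dots,(t-j)+\min\{j,L\}$. Each of these segments is therefore $\theta$-safe.

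At the end, $k$ hidden levels equal $L+1$ and the other $L$ are at most $L$. Thus $\|A-A\bar V\bar V^H\|_F^2\ge kL$. Keeping instead the coordinate of $K$ and $k-1$ coordinates of level $L+1$ shows that
$$\|A-A_k\|_F^2\le k\theta+(L+1)^2 .$$
Let $k\to\infty$ and then $\varepsilon\to0$. The resulting lower bound on the ratio tends to $1/\xi_q$. ∎

### Proof of Proposition 5.2

Take $\theta=1$ and $l=n-k$. It suffices to bring one hidden level to $\eta$ while the others stay below $1$. Then $\hat\sigma_{k+1}^2=1$ and $\|A-A\bar V\bar V^H\|^2=\eta$.

(a) Let $\psi(x)=(x-1)^2(2x+1)$, so that $\psi'(x)=6x(x-1)$. For $q=1$, condition (12) says that $\sum_i\psi(z_i)$ has negative derivative along the segment. Choose $\varepsilon>0$ so small that
$$\psi(\eta)+\varepsilon\eta<(l-1)\big(\psi(\varepsilon)-\psi(1-\varepsilon)\big).$$
Let the first level $a$ increase from $1-\varepsilon$ to $\eta$. Give the others the common level $b(a)\in[\varepsilon,1-\varepsilon]$ defined by
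$$(l-1)\big(\psi(\varepsilon)-\psi(b)\big)=\psi(\max\{a,1\})+\varepsilon(a-1+\varepsilon).$$
This is an increasing $C^1$ path, along which $\sum_i\psi(z_i)$ has derivative at most $-\varepsilon$. A sufficiently fine inscribed polygon consists of safe segments.

(b) Put $L=8q^2$, $T=T_{q-1}(2\eta-1)$ and $\delta=(8L^2\eta^2T^2)^{-1}$. Raise the first level from $0$ to $\eta$ in $\lceil\eta/\delta\rceil$ steps of size at most $\delta$. In each step, also move $L-2$ previously unused coordinates from $i/L$ to $(i+1)/L$, for $i=1,\dots,L-2$.

To check (12), normalize $\max_{[0,1]}|p|=1$. Markov's inequality gives $|p'|\le2q^2$ on $[0,1]$. Every point of $[0,1]$ lies within $2/L$ of one of the $L-2$ auxiliary levels, so $|p|\ge1/2$ at one of them. These levels therefore contribute at most
$$-\frac1L\cdot\frac1{2L}\cdot\frac14=-\frac1{8L^2}.$$
Chebyshev's extremal inequality gives $|p|\le T$ on $[1,\eta]$. So the first coordinate contributes at most $\delta\eta(\eta-1)T^2<1/(8L^2)$, and each segment is safe.

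The number of coordinates used is
$$1+(L-2)\lceil\eta/\delta\rceil\le L\eta/\delta=2^{12}q^6\eta^3T^2 .$$
Any remaining coordinates stay at level $0$. ∎

### Proof of Proposition 5.3

The upper bound is Proposition 4.4 with $j=k$. For the lower bound, put $\phi=1/(5\sqrt k)$ and $\varepsilon=1/(2k)$. Start from a diagonal matrix whose squared entries are as follows:

- $k$ retained coordinates at distinct levels in $(1,1+\phi/4)$;
- one *free* coordinate at level $1$;
- one *auxiliary* coordinate at level $1/4$;
- $k$ *spare* coordinates at level $\varepsilon$.

Repeat the following two steps $k$ times.

First, raise the free level to $1+\phi$ while raising the auxiliary level by $11\phi^2$. Over all repetitions the auxiliary level stays in $[1/4,3/4]$. For $p=1$ and $\theta=1$, the sum in (12) is thus at most $2\phi^2-\frac{33}{16}\phi^2<0$, and Lemma S.2 applies.

Second, consider the block $X=\operatorname{diag}(1+\phi,\varepsilon)$ formed by the free coordinate and an unused spare one. By continuity, there is a real vector $e$ on this block with
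$$\frac{e^TX^2e}{e^TXe}=1+\frac\phi3,\qquad\|e\|^2\le\min\{\varepsilon,\phi/6\}.$$
Add the row $e^T$. Then $A^HZZ^HA$ is the direct sum of the old retained part and the block $Xee^TX/(e^TXe)+ee^T$. This block has one eigenvalue in $[1+\phi/3,1+\phi/2]$, and the other is at most $\varepsilon$. The algorithm keeps the former and drops the lowest remaining initially retained coordinate. The dropped coordinate becomes the free one, and the block is never touched again.

Each of the $k$ blocks contributes at least $\phi/2$ to $\operatorname{tr}(A^HA-M)$. Hence
$$\|A-\bar A\|_F^2\ge k\phi/2=\sqrt k/10 .$$
Projecting onto the $k$ coordinates that were raised to $1+\phi$ leaves only the spare, free and auxiliary ones. So $\|A-A_k\|_F^2\le2k\varepsilon+2+1=4$, and the ratio is at least $\sqrt k/40$. ∎
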